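# Downloads Buy Fault Tolerance: A Near-Tight Tradeoff for Deterministic Byzantine Edge Learning With Transient Workers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mobile edge device may receive one download, compute briefly, upload a result, and never return. We ask how many Byzantine devices such a system can tolerate. In our model, each fault-free worker has its own smooth, strongly convex cost with condition number $\kappa$, and these costs share a minimizer in $\mathbb R^d$. A worker downloads $sd$ bits and evaluates $\tau$ exact gradients. We prove that, for $d\ge\kappa^2$, every deterministic protocol that tolerates a faulty fraction $r$ among $m$ workers per round needs $\frac r{12}\exp(\Omega(\min\{r^2\kappa/(s\tau^2),\,rm\}))$ rounds, even with unlimited uploads and server computation. For $\operatorname{polylog}\kappa\le s\le\tau\le\sqrt\kappa$, we give a protocol with polynomially many rounds, but exponential server computation, that tolerates a fraction $\min\{1/2,\tau\sqrt{s/\kappa}\}$ up to logarithmic factors. The two results locate the threshold. For downloads of near-linear size, a linear-time filter attains it up to logarithmic factors. In that case, tolerating a constant fraction of faults in large cohorts and high dimension requires nearly as many gradients per worker as training the model alone.**

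***Index Terms*—Byzantine fault tolerance, communication complexity, edge computing, federated learning, lower bounds.**

## I. Introduction

Du *et al.* [1] proposed CRACAU for Byzantine-tolerant learning on mobile edge devices. In each round, a device downloads one parameter vector and uploads one gradient, and an edge server filters the gradients in linear time. The costs are $\mu$-strongly convex and $L$-smooth, and they share a minimizer. The stated tolerance is a faulty fraction below $1/(4.12\kappa)$, where $\kappa=L/\mu$. The authors ask about the fundamental limits of non-i.i.d. data. They also point to a tradeoff between device traffic, fault tolerance, and speed, which they do not quantify.

*Why mobility matters:* Suppose that each device has its own cost satisfying these assumptions. If devices stay long enough, each can train alone with about $\sqrt\kappa$ gradients per digit of accuracy, and a majority vote removes any faulty minority. The difficulty arises when they leave sooner. Progress must then be handed to newcomers, who know only what they download.

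*The role of the download:* Uploads are the messages that an adversary corrupts, so most of the literature concerns them. We show that the size of the trusted download also limits fault tolerance. Consequently, the linear communication that makes CRACAU attractive has a price that no aggregation rule can remove.

*Contributions:* We consider deterministic protocols in which each worker appears once, downloads $sd$ bits, and evaluates $\tau\le\sqrt\kappa$ exact gradients of its own cost.

1) We prove that the number of rounds is exponential in $\min\{r^2\kappa/(s\tau^2),\,rm\}$ when $d\ge\kappa^2$. Here $r$ is the faulty fraction and $m$ is the number of workers per round. The encoding and the local method are arbitrary. This is the main result.
2) We give a protocol that tolerates any $r$ bounded away from $1/2$ and below $\tau\sqrt{s/\kappa}/\operatorname{polylog}\kappa$, for $\operatorname{polylog}\kappa\le s\le\tau$. It uses polynomially many rounds and exponential server computation.
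3) We observe that accelerated local steps and a linear-time filter tolerate $r\le\tau/(4\sqrt\kappa)$ with one model per download. By the first result, this is optimal up to logarithmic factors for such downloads.

TABLE I. TOLERATED FAULTY FRACTION

| Result | Strongly convex costs | Download | Fraction |
|---|---|---|---|
| CRACAU [1] | each edge server | one model | order $1/\kappa$ |
| Local steps with elimination [3], [4] | the average | one model | order $1/\kappa$ |
| Theorem 1 | each worker | one model | order $\tau/\sqrt\kappa$ |
| Theorem 2 | each worker | $sd$ bits | $\tilde\Omega(\min\{1,\tau\sqrt{s/\kappa}\})$ |
| Theorem 3 (limit for polynomially many rounds) | each worker | $sd$ bits | $\tilde O(\tau\sqrt{s/\kappa})$ |

Section II reviews earlier work, and Section III defines the model. Section IV gives the algorithms and theorems. Sections V and VI prove the upper and lower bounds, and Section VII concludes.

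## II. State of the Art

### A. Byzantine-Tolerant ML

Gupta and Vaidya [2] identified redundancy among the costs as the condition for exact fault tolerance. With local steps, comparative elimination tolerates a fraction of order $1/\kappa$, and more steps do not improve this guarantee [3], [4]. Under gradient dissimilarity with growth parameter $B$, the breakdown point is at most $1/(2+B^2)$ [5]. In terms of $\kappa$ alone, robust aggregation is guaranteed to tolerate order $1/\kappa$, or $\kappa^{-3/2}$ with acceleration [6]. These results require strong convexity only of an aggregate cost, so our upper bounds use a stronger assumption.

Karimireddy *et al.* [7] showed that additive gradient noise defeats algorithms that ignore worker identities. Dorfman *et al.* [8] allow a limited number of changes in the faulty set. Our lower bound uses exact gradients. Fault-free round complexity with a shared minimizer is studied in [9]. None of these works relates fault tolerance to download size.

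### B. Optimization With Limited Information

The closest lower bounds are the memory–query tradeoffs of Marsden *et al.* [10] and Chen and Peng [11], which show polynomial slowdowns without faults. We borrow their idea that few bits cannot produce many independent vectors close to a hidden subspace. Our version uses a determinant and covers all downloads simultaneously. The hard costs use the staircase of Nemirovski and Yudin [12], local smoothing [13], and a wall against distant queries [14].

Algorithm 1 combines the method of Taylor and Drori [15] with normalization, a familiar defense [16]. Algorithm 2 draws on geometric descent and its combination with cutting planes [17], [18], the pair-counting potential of active learning [19], and the $M^*$ bound of convex geometry [20].

## III. Preliminaries

### A. Transient Workers

As in [1], the cloud and edge servers are fault-free. We merge them into one *server*. Each round brings $m$ new workers and has three steps.

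1) The server sends each worker a string of $sd$ bits, where $s$ is a positive integer. Different workers may receive different strings.
2) Each worker runs a program determined by its string. It makes at most $\tau$ adaptive queries for the value and gradient of its cost.
3) Each worker uploads a message of any size and leaves.

Protocols are deterministic and measurable. Memory and arithmetic are unrestricted. At most $rm$ workers per round are Byzantine, and their uploads are arbitrary.

### B. Assumptions

We rescale so that $\mu=1$ and $L=\kappa\ge2$.

*Assumption 1:* The cost of each fault-free worker is $1$-strongly convex on $\mathbb R^d$ and has a $\kappa$-Lipschitz gradient.

*Assumption 2:* All these costs have the same minimizer $\theta^*$, and $\|\theta^*\|\le1$.

Apart from the initial distance bound, these are the assumptions that [1] places on edge servers. We place them on workers and assume no further similarity. In particular, we drop the assumption of [1] that nearby workers estimate the same gradient with small variance.

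A protocol has *accuracy* $\varepsilon\le1/2$ if its output is within $\varepsilon$ of $\theta^*$ for all admissible costs and faults. The letters $c,C,c_0,C_1,C_2$ denote positive absolute constants.

### C. Encoding Vectors

The *$\xi$-grid* is $(\xi/\sqrt d)\mathbb Z^d$, for $\xi\le1/2$. Rounding each coordinate toward zero moves a vector by at most $\xi$ and does not increase its norm. By a volume comparison, the ball of radius $2$ contains at most $(C/\xi)^d$ grid points. Each can therefore be sent with $O(d\log(1/\xi))$ bits.

## IV. Proposed Algorithms

### A. Description

**Algorithm 1 (one model per download).** Set
$$\alpha=\frac{\tau}{\sqrt{\kappa+\tau^2}},\qquad h=(1-r)\alpha-r,\qquad R_t=(1-h^2/4)^t,\qquad\theta^0=0 .$$
While $R_t>\varepsilon$, round $t$ runs as follows.

1) *Local step:* Each worker runs $\tau$ steps of the method of [15] from $\theta^t$. It uploads its displacement scaled to unit length, or zero if it did not move.
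2) *Aggregate step:* The server projects each upload onto the unit ball and computes their average $\bar u$.
3) *Update step:* The server rounds $\theta^t+\frac h2R_t\bar u$ to the $(h^2\varepsilon/8)$-grid to obtain $\theta^{t+1}$.

**Algorithm 2 (sketch–certify–eliminate).** Take $C_1$ large and $C_2$ large relative to $C_1$. Set
$$a=\frac1{600},\qquad \ell=\Big\lfloor\frac{\tau}{C_1\log\kappa}\Big\rfloor,\qquad k=\Big\lfloor\frac{s}{C_2\log^2\kappa}\Big\rfloor,$$
$$\sigma^2=\frac{a\ell}{40\kappa},\qquad \delta^2=\frac{\sigma^2\ell}{10},\qquad \Lambda=\frac4\delta,\qquad \xi=\frac{a}{2\Lambda\sqrt{2k+1}} .$$

The algorithm runs $\lceil\log_2(1/\varepsilon)\rceil$ stages. A stage starts with an *anchor* within distance $R$ of $\theta^*$. Initially, the anchor is $0$ and $R=1$. We translate and rescale each stage to this case, which preserves Assumption 1.

The *candidates* are initially the $\xi$-grid points in the unit ball. An ordered pair of candidates is *far* if their distance is at least $1/3$. While a far pair exists, a round runs as follows.

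1) *Sketch step:* Let $\pi$ be the law of the first member of a uniformly random far pair. The server takes the subspace $V$ that Lemma 2 assigns to $\pi$ and rounds an orthonormal basis of $V$ to the $\xi$-grid. It sends these vectors, the anchor, and the stage number. Let $\tilde V$ be the span of the rounded vectors.
2) *Certify step:* Each worker applies Lemma 1 to $\tilde V$ and uploads the resulting pair $(u,v)$.
3) *Eliminate step:* An upload is *well formed* if $\|u\|\le1$, $\|v\|\le\Lambda$, and $v\perp\tilde V$. It *rejects* a candidate $\theta$ if it is not well formed, or if
$$\tfrac12\|\theta-u\|^2>\langle v,\theta\rangle+3a. \tag{1}$$
The server deletes every candidate rejected by more than $rm$ uploads.

When no far pair remains, the server picks any candidate and rounds it to the $(R/10)$-grid in the original coordinates. This point is the next anchor, and $R$ is halved. The output is the last anchor.

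### B. Properties

Assumptions 1 and 2 are in force throughout.

**Theorem 1.** If $h>0$, Algorithm 1 has accuracy $\varepsilon$ after at most $\lceil4h^{-2}\ln(1/\varepsilon)\rceil$ rounds. A download has $O(d\log(1/(h\varepsilon)))$ bits, and aggregation and update take $O(md)$ arithmetic operations per round. If $\tau\le\sqrt\kappa$ and $r\le\tau/(4\sqrt\kappa)$, then $h\ge\tau/(4\sqrt\kappa)$.

**Theorem 2.** For each $\beta\in(0,1)$ there is $c_\beta>0$ with the following property. Suppose that $C(\log^2\kappa+\log(1/\varepsilon))\le s\le\tau\le\sqrt\kappa$ and
$$r\le\min\Big\{\frac{1-\beta}2,\ \frac{c_\beta}{\log^{5/2}\kappa}\,\tau\sqrt{\frac s\kappa}\Big\}.$$
Then Algorithm 2 respects the download and query limits and has accuracy $\varepsilon$ after $O_\beta(d\sqrt\kappa\log\kappa\log(1/\varepsilon))$ rounds.

**Theorem 3.** Let $s,\tau,m\ge1$, $0<r\le1/2$, and $d\ge\kappa^2$. Every deterministic protocol that has accuracy $1/2$ after $T$ rounds satisfies
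$$T\ \ge\ \frac r{12}\exp\Big(\min\Big\{\frac{c\,r^2\kappa}{s\tau^2},\ \frac{rm}8\Big\}\Big).$$

### C. Discussion

1) *The threshold:* Put $r^*=\tau\sqrt{s/\kappa}$. If $r\ge r^*\log\kappa$ and $rm\ge\log^2\kappa$, Theorem 3 requires $\kappa^{\Omega(\log\kappa)}$ rounds already in dimension $\lceil\kappa^2\rceil$. Thus, in the range of Theorem 2, the threshold for polynomially many rounds is $\min\{1/2,r^*\}$ up to logarithmic factors.
2) *A constant fraction of faults:* In that range, the threshold is $s\tau^2\approx\kappa$. Near-linear downloads force $\tau=\tilde\Omega(\sqrt\kappa)$. Reducing local work by a further factor requires enlarging the download by the square of that factor.
3) *Larger cohorts:* At a fixed faulty fraction, the bound of Theorem 3 never decreases with $m$. Recruiting more devices per round does not remove it.

## V. Convergence Proof

### A. Proof of Theorem 1

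Taylor and Drori [15] prove that $\tau$ gradient evaluations of their method move any point $\theta$ to a point $y$ with
$$\|y-\theta^*\|^2\le\frac{\|\theta-\theta^*\|^2}{1+A_\tau/\kappa},$$
where $A_0=0$ and
$$A_{i+1}=\frac{(1+1/\kappa)A_i+2+2\sqrt{(1+A_i)(1+A_i/\kappa)}}{(1-1/\kappa)^2}.$$
The recursion gives $\sqrt{A_{i+1}}\ge\sqrt{A_i}+1$, so $A_\tau\ge\tau^2$. Hence the angle between $y-\theta$ and $\theta^*-\theta$ has cosine at least $\alpha$.

Suppose that $e=\|\theta^t-\theta^*\|\le R_t$. Then $\langle\bar u,\theta^*-\theta^t\rangle\ge he$. Before rounding, the new squared distance is at most $e^2-h^2R_te+h^2R_t^2/4$. This expression is convex in $e$ and is at most $(1-3h^2/4)R_t^2$ at both ends of $[0,R_t]$. After rounding, the distance is at most
$$(1-3h^2/8)R_t+h^2\varepsilon/8\le R_{t+1}.$$
Induction gives the round bound. The last claim follows from $\alpha\ge\tau/\sqrt{2\kappa}$ and $r\le1/4$. ∎

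### B. The Worker's Certificate

Under the hypotheses of Theorem 2, the constants can be chosen so that
$$k\ge1,\qquad 3\le\ell\le\sqrt\kappa,\qquad \sigma,\delta\le1,\qquad (2k+1)\ln(1/\sigma)\le\ell/12 .$$
We write $P_W$ for the orthogonal projection onto a subspace $W$.

**Lemma 1.** Given a subspace $W$ of dimension at most $2k+1$, a fault-free worker can use at most $\tau$ gradients to compute $(u,v)$ with $\|u\|\le1$, $\|v\|\le\Lambda$, $v\perp W$, and
$$\tfrac12\|\theta^*-u\|^2\le\langle v,\theta^*\rangle+2a. \tag{2}$$

*Proof.* Let $Q$ be the worker's cost. Let $\nu$ be the centered Gaussian measure with covariance $P_W+\sigma^2P_{W^\perp}$. We use two classical facts.

- A hyperplane through the centroid of a log-concave density leaves probability at least $1/e$ on each side [21].
- The centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [22].

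*Part A (the queries).* Start with $y_0=0$ and $\mathcal P_0=\mathbb R^d$. For $t=1,\dots,\ell$, let $z_t$ be the centroid of $\nu$ restricted to $\mathcal P_{t-1}$. The worker finds $x_t$ on the segment $[y_{t-1},z_t]$ such that $g_t=\nabla Q(x_t)$ satisfies
$$\langle g_t,z_t-x_t\rangle\ge0,\qquad Q(x_t)\le Q(y_{t-1})+a/\ell. \tag{3}$$
It then sets
$$y_t=x_t-g_t/\kappa,\qquad \mathcal P_t=\mathcal P_{t-1}\cap\{\theta:\langle g_t,z_t-\theta\rangle\ge0\}.$$

If the derivative at $y_{t-1}$ toward $z_t$ is nonnegative, $x_t=y_{t-1}$ satisfies (3). Otherwise, bisect the segment. Keep an interval whose first end has negative derivative and whose second end has nonnegative derivative or equals $z_t$. Stop at length at most $\sqrt{2a/(\kappa\ell)}$. By convexity and smoothness, the second end satisfies (3).

To count the queries, we bound the length of the segment. The halfspace $\{\theta:\langle\theta,z_t\rangle\ge\|z_t\|^2\}$ has $\nu$-measure at least $e^{-t}$ and at most $e^{-\|z_t\|^2/2}$. Thus $\|z_t\|^2\le2\ell$. Also $Q(y_t)-Q(\theta^*)\le\kappa/2+a$, so $\|y_t-\theta^*\|^2\le\kappa+1$. Each segment has length at most $4\sqrt\kappa$, and each search takes $O(\log\kappa)$ gradients. The total is at most $\tau$ for large $C_1$.

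Define $S_t=\sum_{i=t}^\ell\|g_i\|^2/(2\kappa)$ and the $1$-strongly concave function
$$\Phi(\theta)=\min_t\big[\langle g_t,x_t-\theta\rangle-S_t-\tfrac12\|x_t-\theta\|^2\big].$$
Summing $Q(y_i)\le Q(x_i)-\|g_i\|^2/(2\kappa)$ and (3) gives $Q(x_t)-Q(\theta^*)\ge S_t-a$. Strong convexity then gives $\Phi(\theta^*)\ge-a$.

*Part B (a volume bound).* We claim that $\Phi<a$ on
$$\mathcal Z=\{\theta:\|\theta\|\le1,\ \|P_{W^\perp}\theta\|\le\delta\}.$$
Suppose that $\Phi(\theta)\ge a$ for some $\theta\in\mathcal Z$. Then every $g_t$ is nonzero, so $\nu(\mathcal P_\ell)\le(1-1/e)^\ell\le e^{-0.45\ell}$. By (3), $\mathcal P_\ell$ contains $\theta+\mathcal S$, where
$$\mathcal S=\{w:|\langle g_t,w\rangle|\le S_t+a\text{ for all }t\}.$$
With $S_{\ell+1}=0$, we have
$$\sum_t\frac{\|g_t\|^2}{(S_t+a)^2}\le2\kappa\sum_t\Big(\frac1{S_{t+1}+a}-\frac1{S_t+a}\Big)\le\frac{2\kappa}a .$$
A standard normal variable $Z$ satisfies $\Pr(|Z|\le x)\ge1-e^{-x^2/2}\ge e^{-2/x^2}$. The slab inequality therefore shows that $\mathcal S$ has measure at least $e^{-4\sigma^2\kappa/a}=e^{-\ell/10}$ under $N(0,\sigma^2I)$.

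The density of $\nu$ is everywhere at least $\sigma^{\dim W}\ge e^{-\ell/12}$ times that of $N(0,\sigma^2I)$. Since $\mathcal S$ is symmetric, averaging the density at $\theta+w$ and $\theta-w$ gives
$$\nu(\theta+\mathcal S)\ge e^{-1/2-\delta^2/(2\sigma^2)}\nu(\mathcal S)\ge\exp\Big(-\frac12-\frac\ell{20}-\frac\ell{12}-\frac\ell{10}\Big)>e^{-0.45\ell}.$$
This contradiction proves the claim.

*Part C (the certificate).* Let $u$ maximize $\Phi$ on $\mathcal Z$. The origin is strictly feasible, so Lagrange multipliers exist. They give a nonnegative multiple $w$ of $P_{W^\perp}u$ such that $\langle w,u\rangle=\delta\|w\|$ and $u$ maximizes $\Phi-\langle w,\cdot\rangle$ on the unit ball. Strong concavity, with $\Phi(u)<a$ and $\Phi(\theta^*)\ge-a$, yields
$$\tfrac12\|\theta^*-u\|^2\le2a+\langle w,\theta^*\rangle-\delta\|w\|.$$
If $\|w\|\le\Lambda$, take $v=w$. Otherwise, $\langle w,\theta^*\rangle\ge\delta\|w\|/2$. Then $v=\Lambda w/\|w\|$ satisfies $\langle v,\theta^*\rangle\ge2$, which implies (2). ∎

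### C. The Server's Subspace

The server wants every possible certificate to reject many candidates. A certificate can avoid this only if $\langle v,\theta\rangle$ is very negative on a few candidates and positive on most others. A short random sketch rules out such directions. Put
$$\rho=\frac1\Lambda\sqrt{\frac{k}{\ln(2\Lambda)}} .$$

**Lemma 2.** Let $\pi$ be a finitely supported distribution on the unit ball. There is a subspace $V$ of dimension at most $2k+1$ with the following property. Let $v\perp V$ with $\|v\|\le\Lambda$, and let $\psi$ be any function with
$$|\psi|\le2,\qquad \mathbb E_\pi\psi\ge\tfrac1{144},\qquad \pi\{\psi\ge\tfrac1{144}\}\ge\tfrac12 .$$
Then $p=\pi\{\theta:\langle v,\theta\rangle<\psi(\theta)\}$ satisfies
$$p\ge p_0:=\max\big\{c_0\min\{1,\rho\},\ \tfrac12-144^2\rho^{-2}\big\}.$$

*Proof.* Let $\Sigma=\mathbb E_\pi\theta\theta^\top$, $\lambda=\ln(2\Lambda)$, and $N=\Lambda\sqrt{k/\lambda}$. Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $1/N$. Define
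$$\mathcal T=\{\Sigma^{1/2}Pw:\ \|w\|\le144\Lambda,\ \mathbb E_\pi|\langle w,\theta\rangle|\le290\}.$$
For a standard Gaussian vector $g$, the variable $Z_\theta=\langle g,\Sigma^{-1/2}P\theta\rangle$ has variance at most $N$. Here the inverse is taken on the range of $P$. For every $w$ in the definition of $\mathcal T$,
$$\langle g,\Sigma^{1/2}Pw\rangle=\mathbb E_\pi[Z_\theta\langle w,\theta\rangle]\le290\sqrt{2N\lambda}+144\Lambda\,\mathbb E_\pi\big(|Z_\theta|-\sqrt{2N\lambda}\big)_+ .$$
The last term has expectation at most $144\Lambda\sqrt Ne^{-\lambda}=72\sqrt N$. Thus the Gaussian width $\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle$ is $O(\sqrt{N\lambda})$.

The $M^*$ bound [20, Th. 9.4.2] states that, for a Gaussian $k\times d$ matrix $A$, the expected diameter of $\mathcal T\cap\ker A$ is at most $C/\sqrt k$ times this width. Fix $A$ such that every point of $\mathcal T\cap\ker A$ has norm at most $C\sqrt{N\lambda/k}$. Let $V$ be spanned by the rows of $A\Sigma^{1/2}P$, the top $k$ eigenvectors of $\Sigma$, and the mean of $\pi$.

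Now let $\phi(\theta)=\langle v,\theta\rangle$ and $b=\mathbb E_\pi(\psi-\phi)_+$. Since $\mathbb E_\pi\phi=0$, we have $b\ge1/144$ and $\mathbb E_\pi|\psi-\phi|\le2b$. Hence $\mathbb E_\pi|\phi|\le2b+2\le290b$, and $\Sigma^{1/2}Pv/b$ belongs to $\mathcal T\cap\ker A$. It follows that
$$\|\phi\|_{L^2(\pi)}\le\|\Sigma^{1/2}Pv\|+\frac{\Lambda}{\sqrt N}\le b\Big(C\sqrt{\frac{N\lambda}k}+\frac{144\Lambda}{\sqrt N}\Big)=\frac{(C+144)\,b}{\sqrt\rho}.$$
By Cauchy–Schwarz,
$$b\le\sqrt p\,\big(2+\|\phi\|_{L^2(\pi)}\big)\le\sqrt p\;b\,\Big(288+\frac{C+144}{\sqrt\rho}\Big).$$
This proves the first bound on $p$.

For the second, $\operatorname{tr}\Sigma\le1$ and $v$ is orthogonal to the top $k$ eigenvectors. Thus $\mathbb E_\pi\phi^2\le\Lambda^2/k\le\rho^{-2}$, and $\pi\{\phi\ge1/144\}\le144^2\rho^{-2}$. ∎

### D. Proof of Theorem 2

*Correctness.* Replacing $\theta^*$ by its rounding to the $\xi$-grid changes the two sides of (2) by at most $(2+\Lambda)\xi\le a$ in total. No fault-free worker rejects this candidate, so it is never deleted. The next anchor is therefore within $(1/3+\xi+1/10)R\le R/2$ of $\theta^*$.

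*Progress.* Consider any well-formed upload $(u,v)$. Since $v\perp\tilde V$, we have $\|P_Vv\|\le\sqrt{2k+1}\,\xi\Lambda\le a$. By (1), the upload rejects every $\theta$ with
$$\langle P_{V^\perp}v,\theta\rangle<\psi(\theta):=\tfrac12\|\theta-u\|^2-4a .$$
Over the two members of a far pair, the average of $\psi$ is at least $1/72-4a\ge1/144$. Both members of a random far pair have law $\pi$, so $\psi$ meets the hypotheses of Lemma 2.

Every upload, including a faulty one, thus rejects $\pi$-mass at least $p_0$. A surviving candidate is rejected by at most a fraction $r$ of the uploads. The deleted candidates therefore have $\pi$-mass at least $p_0-r$, and at least this fraction of the far pairs disappears.

Our parameters give
$$\rho\ge \frac{c\,\tau\sqrt{s/\kappa}}{\log^{5/2}\kappa}=\Omega(\kappa^{-1/2}).$$
If $\rho\ge288/\sqrt\beta$, then $p_0-r\ge\beta/4$. Otherwise, $p_0\ge c_0\sqrt\beta\,\rho/288$, which is at least $2r$ for small enough $c_\beta$. In both cases, $p_0-r=\Omega_\beta(\kappa^{-1/2})$. A stage begins with at most $(C/\xi)^{2d}$ far pairs, so it lasts $O_\beta(d\sqrt\kappa\log\kappa)$ rounds.

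*Download size.* A download has $O(kd\log\kappa+d\log(1/\varepsilon))$ bits. This is at most $sd$ when $C_2$ and the constant in the theorem are large. ∎

## VI. Lower Bound

We now prove Theorem 3. The minimizer lies in a hidden subspace $U$. We first show that a download gives a worker access to only $O(s)$ directions of $U$. We then construct costs on which the worker learns just one linear inequality about the minimizer. Finally, we choose these inequalities so that almost every possible minimizer violates only a few of them.

Symbols from Sections IV-A and V are reused here with new meanings. Set
$$\gamma=\frac{800\tau}{\sqrt\kappa},\qquad n=\Big\lfloor\frac{r^2\kappa}{64000^2\,s\tau^2}\Big\rfloor,\qquad M=4s,$$
$$q=\lceil4/r\rceil,\qquad K=4Mq,\qquad D=nK .$$
We take $c=1/(8\cdot64000^2)$ in the theorem. If $n=0$, the claim follows from $T\ge1$. Assume that $n\ge1$. Then $\kappa\ge64000^2\tau^2$, $D$ is even, and $M\le D\le\kappa\le d/100$.

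### A. What a Download Can Reach

Let $E\subseteq U$ be subspaces. We say that a vector $x$ *escapes* $E$ if
$$\operatorname{dist}(P_Ux,E)>2\|P_{U^\perp}x\| .$$

**Lemma 3.** Let $\{\mathcal N_\omega\}$ be a family of at most $2^{sd}$ distributions on $\mathbb R^d$. There is a $D$-dimensional subspace $U$ such that, for every $\omega$, some subspace $E_\omega\subseteq U$ of dimension less than $M$ satisfies
$$\mathcal N_\omega\{x:x\text{ escapes }E_\omega\}\le e^{-d/10}.$$

*Proof.* Choose $U$ uniformly at random. Call $X=(x_1,\dots,x_M)$ a *chain* if each $x_j$ escapes the span of $P_Ux_1,\dots,P_Ux_{j-1}$. If no suitable $E_\omega$ exists, then $M$ independent samples from $\mathcal N_\omega$ form a chain with probability at least $e^{-Md/10}$.

Now fix $X$. If it is a chain, its columns are linearly independent. Hadamard's inequality and the product formula for Gram determinants give
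$$\det(X^\top P_{U^\perp}X)\le\prod_j\|P_{U^\perp}x_j\|^2<4^{-M}\det(X^\top P_UX)\le4^{-M}\det(X^\top X).$$
By rotation invariance, the ratio $Y=\det(X^\top P_{U^\perp}X)/\det(X^\top X)$ has the same law as when $U$ is fixed and $X$ is Gaussian. This is Wilks' distribution: $Y$ is distributed as a product of independent variables [23, Sec. 8.4]
$$Y_j\sim\operatorname{Beta}(a_j,D/2),\qquad a_j=(d-D-j+1)/2,\qquad j=1,\dots,M.$$
Since $a_j\ge0.49d$,
$$\mathbb E\,Y_j^{-d/4}=\prod_{i=0}^{D/2-1}\frac{a_j+i}{a_j-d/4+i}\le e^{D/2}.$$
Markov's inequality gives
$$\Pr_U(X\text{ is a chain})\le\big(4^{-d/4}e^{D/2}\big)^M\le e^{-0.3Md}.$$
Average this over $X\sim\mathcal N_\omega^{\otimes M}$. It follows that $U$ fails for a given $\omega$ with probability at most $e^{-0.2Md}=e^{-0.8sd}$. This is less than $2^{-sd}$, so a union bound completes the proof. ∎

### B. Costs That Reveal One Inequality

Put $\eta=1/(\kappa-1)$. A *transcript* is a worker's list of queries and answers. We may assume that every program makes exactly $\tau$ queries.

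**Lemma 4.** Fix the workers' programs. There are a $D$-dimensional subspace $U$ and, for each download $\omega$, a subspace $E_\omega\subseteq U$ of dimension less than $M$ with the following property. For every $v\in U$ with $v\perp E_\omega$ and $\|v\|\le1$, there is a transcript $\operatorname{tr}(\omega,v)$ such that, whenever
$$\vartheta\in U,\qquad\|\vartheta\|\le1,\qquad\langle v,\vartheta\rangle\ge\gamma, \tag{4}$$
program $\omega$ produces $\operatorname{tr}(\omega,v)$ on some cost that satisfies Assumption 1 and has minimizer $\vartheta/(1+\eta)$.

*Proof.* For a convex Lipschitz function $H$, define
$$Q_H(x)=\tfrac12\|x\|^2+\min_y\Big[H(y)+\frac{\|y-x\|^2}{2\eta}\Big].$$
We use standard properties of the Moreau envelope. The function $Q_H$ satisfies Assumption 1. The minimizing $y$ is characterized by $(x-y)/\eta\in\partial H(y)$, and $\nabla Q_H(x)=x+(x-y)/\eta$. In particular, $\|y-x\|\le\eta\operatorname{Lip}(H)$.

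*Part A (an experiment independent of $U$).* Let $G^2=\kappa/(65\tau)$. Given vectors $g_1,\dots,g_\tau$, define
$$p_0(x)=4G(\|x\|-1)-6,\qquad p_t(x)=\langle g_t,x\rangle-t/\tau,\qquad H_t=\max_{0\le i\le t}p_i .$$
Answer the program's $t$th query $x_t$ with the value and gradient of $Q_{H_t}$. Then $x_t$ is a function of $\omega$ and $g_1,\dots,g_{t-1}$.

In the *null experiment*, the $g_t$ are independent $N(0,G^2I/d)$ vectors. Let $\mathcal N_\omega$ be the law of $x_t$ for a uniformly random $t$. Take $U$ and $E_\omega$ from Lemma 3. In the null experiment, some query escapes $E_\omega$ with probability at most $\tau e^{-d/10}$.

*Part B (adding a weak signal).* Let $e_t$ be $P_{U^\perp}x_t$ scaled to unit length, or zero if that projection vanishes. In the *planted experiment*,
$$g_t=h_t+\zeta_t,\qquad h_t=\frac7\gamma(2e_t-v),$$
where the $\zeta_t$ are independent $N(0,G^2I/d)$ vectors.

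The vector $h_t$ is determined by the past, and $\|h_t\|^2\le245/\gamma^2\le G^2/(40\tau)$. Under the null law, the likelihood ratio of step $t$ has conditional second moment $\exp(d\|h_t\|^2/G^2)$. The full likelihood ratio thus has second moment at most $e^{d/40}$. By Cauchy–Schwarz, some query escapes in the planted experiment with probability at most
$$\big(\tau e^{-d/10}e^{d/40}\big)^{1/2}<1/4 .$$

We also require, for all $1\le t\le j\le\tau$,
$$\|\zeta_t\|\le\tfrac32G,\qquad\|P_U\zeta_t\|\le1,\qquad|\langle\zeta_j,x_t\rangle|\le\frac{\|x_t\|}{12\tau}. \tag{5}$$
The first requirement fails with probability at most $2\tau/d$, by Chebyshev's inequality. The second fails with probability at most $\tau G^2D/d\le1/65$, by Markov's inequality. Since $\zeta_j$ is independent of $x_t$, the third fails with probability at most $2\tau^2e^{-\kappa/(5\tau)}$. These bounds sum to less than $1/4$.

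Fix an outcome in which (5) holds and no query escapes. Let $\operatorname{tr}(\omega,v)$ be its transcript. This choice does not involve $\vartheta$. In this outcome, $\|g_t\|\le2G$. Moreover, $\langle v,x_t\rangle\le\operatorname{dist}(P_Ux_t,E_\omega)\le2\|P_{U^\perp}x_t\|$. Together with the definition of $e_t$, this gives
$$\langle h_t,x_t\rangle\ge0,\qquad\langle h_j,x_t\rangle\le\langle h_t,x_t\rangle\quad\text{for all }j,t. \tag{6}$$

*Part C (one cost explains all the answers).* Let $\vartheta$ satisfy (4), and put $\theta^*=\vartheta/(1+\eta)$. Define
$$p_*(x)=-6-\langle\theta^*,x-\vartheta\rangle,\qquad H=\max\{H_\tau,p_*\}.$$
For $t\ge1$, (4) and (5) give $p_t(\vartheta)\le-7+1$. Also $p_0(\vartheta)\le-6=p_*(\vartheta)$. Hence $-\theta^*\in\partial H(\vartheta)$. Since $(\theta^*-\vartheta)/\eta=-\theta^*$, we obtain $\nabla Q_H(\theta^*)=0$.

It remains to show that $Q_H$ gives the recorded answers. We claim that, at $x_t$, the pieces $p_*$ and $p_j$ with $j>t$ lie at least $1/(2\tau)$ below $H_t$.

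- If $\|x_t\|\le3$, then (5) and (6) give $p_j(x_t)\le p_t(x_t)-1/(2\tau)$. They also give $p_t(x_t)\ge-5/4$, whereas $p_*(x_t)\le-2$.
- If $\|x_t\|>3$, then $p_0(x_t)\ge2G\|x_t\|+2G-6$, where $G\ge4$. Every other piece is at most $2G\|x_t\|$.

All pieces are $4G$-Lipschitz. On the ball of radius $4G\eta$ around $x_t$, each differs from its value at $x_t$ by at most $16G^2\eta<1/(4\tau)$. Thus $H=H_t$ on this ball. The ball contains the minimizing $y$ for both functions, so $Q_H$ and $Q_{H_t}$ have the same value and gradient at $x_t$. ∎

### C. Inequalities That Are Rarely Violated

Identify $U$ with $\mathbb R^D$, and divide the coordinates into $n$ blocks of size $K$. A *secret* is a set $A$ containing one coordinate from each block. It defines the vector
$$\vartheta_A=\frac1{\sqrt n}\Big(\mathbf 1_A-\frac1K\mathbf 1\Big),\qquad\|\vartheta_A\|\le1 .$$

**Lemma 5.** Let $E\subseteq U$ have dimension less than $M$. There are vectors $v_1,\dots,v_{nq}\in U$, orthogonal to $E$ and of norm at most $1$, and sets of secrets $\mathcal X_1,\dots,\mathcal X_{nq}$, such that:

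1) each $\mathcal X_i$ contains at most a fraction $e^{-n/8}$ of the secrets;
2) for every secret $A$, at most $n$ indices $i$ satisfy both $A\notin\mathcal X_i$ and $\langle v_i,\vartheta_A\rangle<\gamma$.

*Proof.* Let $B_1$ be the set of all coordinates. Given $B_i$ with $|B_i|\ge D/2$, put $\bar\lambda_i=(M/|B_i|)\mathbf 1_{B_i}$. Let $\lambda_i$ be a vertex of the polytope
$$\{\lambda\in[0,1]^{B_i}:\ \langle\lambda,\mathbf 1\rangle=M,\ P_E\lambda=P_E\bar\lambda_i\},$$
where vectors are extended by zero outside $B_i$. This polytope contains $\bar\lambda_i$ and has at most $M$ independent equality constraints. Hence $\lambda_i$ has at most $M$ fractional coordinates. It also has at most $M$ coordinates equal to $1$.

Remove the support of $\lambda_i$ from $B_i$ to obtain $B_{i+1}$. The construction continues for $nq$ steps, because $2Mnq=D/2$. Set
$$v_i=(\bar\lambda_i-\lambda_i)/\sqrt M .$$
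Then $v_i$ is orthogonal to $E$ and to $\mathbf 1$, and $\|v_i\|^2\le\|\lambda_i\|^2/M\le1$.

Let $\mathcal X_i$ consist of the secrets with $|A\cap B_i|<|B_i|/(2K)$. For a uniform secret, $|A\cap B_i|$ is a sum of $n$ independent indicators with total mean $|B_i|/K\ge n/2$. Hoeffding's inequality gives the first claim.

The supports of the $\lambda_i$ are disjoint, so $A$ meets at most $n$ of them. If $A$ misses the $i$th support and $A\notin\mathcal X_i$, then
$$\langle v_i,\vartheta_A\rangle=\sqrt{\frac Mn}\,\frac{|A\cap B_i|}{|B_i|}\ge\frac{\sqrt M}{2K\sqrt n}=\frac1{16q\sqrt{sn}}\ge\frac{r}{80\sqrt{sn}}\ge\gamma .$$
This proves the second claim. ∎

### D. Proof of Theorem 3

We construct one execution that is consistent with most secrets. Fix $U$ as in Lemma 4. When a worker receives download $\omega$, we select one of the vectors $v_i$ that Lemma 5 provides for $E_\omega$. The worker uploads what its program would upload on $\operatorname{tr}(\omega,v_i)$.

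Say that this worker *conflicts* with $A$ if $\langle v_i,\vartheta_A\rangle<\gamma$. A round *excludes* $A$ if more than $rm$ of its workers conflict with $A$.

Fix the downloads of a round, and select the indices $i$ independently and uniformly. Let $x(A)$ be the fraction of worker–index pairs for which $A$ belongs to the corresponding set $\mathcal X_i$. The mean of $x(A)$ over secrets is at most $e^{-n/8}$. Hence $x(A)>r/4$ for at most a fraction $(4/r)e^{-n/8}$ of the secrets.

For every other secret, Lemma 5 bounds the expected number of conflicts by $m(r/4+1/q)\le rm/2$. By the Chernoff bound, that secret is excluded with probability at most $e^{-rm/6}$. Some selection therefore excludes at most a fraction
$$\chi=\frac4r\,e^{-n/8}+e^{-rm/6}\le\frac5r\,e^{-\min\{n,rm\}/8}$$
of all secrets. We use such a selection in every round.

Suppose that $A$ is never excluded. Declare the conflicting workers Byzantine, and give the others the costs from Lemma 4. This is an admissible instance with $\theta^*=\vartheta_A/(1+\eta)$, and it produces exactly the constructed execution.

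If $T\chi<1/2$, more than half of the secrets are never excluded. Cyclically shifting the chosen coordinate in every block is a bijection on secrets, so some secret and its shift both survive. Their minimizers are at distance $\sqrt2/(1+\eta)>1$. The protocol has the same output on both instances and cannot be within $1/2$ of both. Hence
$$T\ge\frac1{2\chi}\ge\frac r{10}\,e^{\min\{n,rm\}/8}.$$
Removing the floor in $n$ costs at most a factor $e^{1/8}<1.2$, which gives the stated bound. ∎

## VII. Conclusion

For transient workers whose smooth, strongly convex costs share a minimizer, fault tolerance depends jointly on local computation and download size. For deterministic protocols with $\operatorname{polylog}\kappa\le s\le\tau\le\sqrt\kappa$, the threshold for polynomially many rounds is $\min\{1/2,\tau\sqrt{s/\kappa}\}$ up to logarithmic factors. The impossibility side requires $d\ge\kappa^2$ and polylogarithmically many faults per round.

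Three questions remain. The first is whether the full tradeoff can be attained with polynomial server computation. The second is whether randomization helps when the costs are fixed before the downloads are drawn, since our hard costs depend on the downloads. The third is how stochastic gradients change the threshold.
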